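# Consensus Time in Social Multiplex Networks with a Rarely Active Layer: Sharp Worst-Case Delays with and without a Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long an occasionally active layer can postpone a consensus that the permanent layer would reach by itself. In our setting, $n$ agents average their opinions with equal weights on a connected bidirectional layer, and once every $k\ge2$ steps they give half of their attention to a fixed second layer. The first layer alone needs $O(n^3)$ steps, provided that it has a leader or an odd cycle. For $1\ll k\ll n^3$, we prove that the worst-case consensus time of the multiplex network is
$$n^3\exp\big((\beta\gamma+o(1))\,n/k^{1/3}\big),$$
with an explicit constant $\gamma\approx0.539$. The factor $\beta$ is $1$ with a leader, $2^{-1/3}$ without a leader, and $1/2$ without a leader when every agent has a self-loop in the first layer. Thus, a leader squares the worst-case delay factor of a network with self-loops. The exponents are the same whether the second layer is arbitrary or bidirectional. For every fixed $k\ge 2$, the worst case is $e^{\Theta(n)}$. The main tool is an asymptotically sharp lower bound on the Laplace transform of hitting times on graphs.

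## 1. Introduction

### 1.1. Introduction

People consult some of their contacts daily and others only now and then. Talebi, Haeri Boroujeni, and Razi [1] model this by a coordination game on a two-layer multiplex network. Layer 1 is always active, layer 2 joins it at every second step, agents need not weigh their own opinions, and one agent may be a leader. They give conditions for consensus. Their experiments on random networks indicate that the consensus time depends strongly on the presence of a leader and on the direction of the links.

Suppose that layer 1 is connected and bidirectional and already produces consensus. Layer 2 cannot prevent agreement, because layer 1 is never switched off. *How long can it postpone agreement, and how rarely must it be active to be harmless?*

We answer this question for an activation period $k$. The logarithm of the worst-case delay factor has order $n/k^{1/3}$, and we find its leading constant as $k$ and $n/k^{1/3}$ grow. In particular, a layer that is active only once every $n^{2.99}$ steps can still make the consensus time superpolynomial. The constant separates the three features studied in [1]: a leader changes it, zero diagonal entries change it, and the direction of the links of layer 2 does not.

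After a review of earlier work, Section 2 gives the model and the main theorem. Section 3 bounds the discounted hitting times of layer 1, and Section 4 derives the upper bounds on the consensus time. Section 5 constructs networks that match these bounds, and Section 6 concludes.

### 1.2. Related Work

For a single bidirectional layer, the worst-case time scale is cubic. Landau and Odlyzko [2] proved this for the relaxation time. Brightwell and Winkler [3] showed that the largest mean hitting time is $(4/27+o(1))n^3$, attained by a clique with a path attached. Aksoy, Chung, Tait, and Tobin [4] found the sharp constant $1/54$ for the relaxation time. Our Lemma 2 is a counterpart of the Brightwell–Winkler theorem for discounted hitting times, and our extremal graphs are chains of their graphs. Virág [5] used Laplace transforms for the opposite problem, that of the fastest weighted graphs.

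In the multiplex context, Talebi [6] introduced the period $k$ into the model of [1]. For a fixed network with connected layer 1, that work shows that the convergence factor generically tends to that of layer 1 as $k\to\infty$. Shiu and Naghizadeh [7] study a variant in which layer 2 replaces layer 1 when it is active. They bound the contraction per period by a product of second eigenvalue moduli and degree ratios, which can exceed one when the degrees of the layers differ. These results do not determine the worst case in terms of $n$ and $k$.

For general sequences of bidirectional graphs, exponential hitting and consensus times are known from Avin, Koucký, and Lotker [8] and from Olshevsky and Tsitsiklis [9], who credit Cao, Spielman, and Morse. Those examples change the graph at every step. Occasional interference with a random walk is studied by Azar et al. [10] and by Zuckerman [11], who gives conditions for robustness against an adversary. That two unbiased dynamics can combine into a drift is the principle of Parrondo's paradox [12]. To our knowledge, neither the order $n/k^{1/3}$ nor the three constants have been obtained before.

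## 2. Model and Preliminaries

### 2.1. The multiplex network

Let $\mathcal V$ be a set of $n$ agents, and let $G$ be an undirected graph on $\mathcal V$. Throughout, graphs have no multiple links and may have self-loops. A self-loop counts once in the degree $d_v$ and is a cycle of length one. The equal-neighbor matrix $P$ of $G$ has entries $[P]_{vw}=1/d_v$ for $w\sim v$ and zero otherwise.

We write $[M]_v$ for row $v$ of a matrix $M$, and $\|M\|_\infty$ for its maximum absolute row sum. Inequalities between vectors or matrices are entrywise. All implied constants are absolute.

### 2.2. The adjacency matrices

The layers have row stochastic matrices $\mathcal A_1$ and $\mathcal A_2$. Given $k\ge2$, put
$$B=\tfrac12(\mathcal A_1+\mathcal A_2),\qquad A(t)=\begin{cases}B,&t\equiv0\bmod k,\\ \mathcal A_1,&\text{otherwise.}\end{cases}$$
The model of [1] has $k=2$.

**Assumption 1.** The graph $G$ is connected, and one of the following holds.

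- **(L) Leader.** For one agent $r$, $[\mathcal A_1]_r=[\mathcal A_2]_r=\mathbf e_r^\top$. All other rows of $\mathcal A_1$ are those of $P$.
- **(Z) No leader, zero diagonal entries allowed.** $\mathcal A_1=P$, and $G$ has an odd cycle.
- **(S) No leader, self-loops.** $\mathcal A_1=P$, and every agent has a self-loop in $G$.

Apart from the leader's row, $\mathcal A_2$ is arbitrary. We call layer 2 *bidirectional* if, apart from that row, $\mathcal A_2$ is the equal-neighbor matrix of an undirected graph.

### 2.3. Agents' opinion dynamics

The best responses in the coordination game are $\mathbf x(t)=A(t)\mathbf x(t-1)$. Hence $\mathbf x(k\ell)=C^\ell\mathbf x(0)$, where
$$C=B\mathcal A_1^{k-1}\ge\tfrac12\mathcal A_1^k. \tag{1}$$
Under Assumption 1, the opinions tend to a consensus profile $\bar{\mathbf x}$; this also follows from Section 4. As in [1], we fix $\varepsilon=10^{-3}$ and define
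$$T_\varepsilon=\min\Big\{t:\sup_{\mathbf x(0)\in[0,10]^n}\|\mathbf x(t)-\bar{\mathbf x}\|_\infty\le10\varepsilon\Big\}.$$

The *overlap* of two probability vectors is $\sum_w\min\{\nu(w),\nu'(w)\}=1-\frac12\|\nu-\nu'\|_1$. For a stochastic matrix $M$, let $\Delta(M)$ be one minus the smallest overlap of two rows. This is Dobrushin's coefficient, which is submultiplicative.

The largest possible spread of the opinions at time $k\ell$ is $10\Delta(C^\ell)$, and the distance to the limit never increases. Therefore,
$$\Delta(C^\ell)\le\varepsilon\ \Rightarrow\ T_\varepsilon\le k\ell,\qquad\quad \Delta(C^\ell)\ge\tfrac12\ \Rightarrow\ T_\varepsilon>k\ell. \tag{2}$$

Define
$$N=\frac n{k^{1/3}},\qquad \kappa=\max_{t>0}\frac{2t}{3(\sinh t)^{2/3}}\approx0.609,\qquad\gamma=\kappa(\ln2)^{1/3}\approx0.539 .$$
The maximum is attained at the positive root $\theta\approx1.288$ of $\tanh\theta=2\theta/3$.

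**Theorem 1.** *Fix one of the cases (L), (Z), (S), and let $\beta=1,\ 2^{-1/3},\ 1/2$, respectively. Let $T^*(n,k)$ be the supremum of $T_\varepsilon$ over the networks with $n$ agents in that case. There is an absolute constant $N_0$ such that, whenever $k\ge2$ and $N\ge N_0$,*
$$\ln\frac{T^*(n,k)}{n^3}=\Theta(N)\qquad\text{and}\qquad\ln\frac{T^*(n,k)}{n^3}=\beta\gamma N+O\big(k^{-1/12}N+\ln N\big).$$
*Both statements remain true if layer 2 is required to be connected and bidirectional.*

The upper bounds are Proposition 1, and the lower bounds are Proposition 2.

## 3. Propagation of Opinions in Layer 1

By (1), influence that travels along layer 1 loses at most a factor of two per period. This leads to discounted hitting times. In this section, $G$ is any connected graph, $\mathbb E_x$ refers to the random walk with matrix $P$ started at $x$, and $\tau_W\ge0$ is the hitting time of a set $W$.

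We use the potential
$$\Phi(y)=0\quad(0\le y\le1),\qquad\Phi(y)=\ln y+\frac1y-1\quad(y\ge1).$$
Its derivative is $\max\{0,y^{-1}-y^{-2}\}$, which lies in $[0,\frac14]$.

**Lemma 1.** *For $x,y\ge0$, we have $\Phi(y+x)-\Phi(y)\le\omega(x):=\min\{x/4,\ \kappa^{3/2}\sqrt x\}$.*

*Proof.* The first bound follows from $\Phi'\le\frac14$. For the second, we may assume $y\ge1$ and $x>0$. Write $y=we^{-t}$ and $y+x=we^t$. Then $x=2w\sinh t$ and
$$\Phi(y+x)-\Phi(y)=2t-\frac{4\sinh^2t}{x}.$$
By the inequality of arithmetic and geometric means and the definition of $\kappa$,
$$\frac{4\sinh^2t}x+\frac{\kappa^{3/2}\sqrt x}2+\frac{\kappa^{3/2}\sqrt x}2\ge3\kappa(\sinh t)^{2/3}\ge2t.\qquad\square$$

**Lemma 2.** *Let $b=1$, or let $G$ be bipartite and $b=\frac12$. Let $0<\lambda\le1$, and let $W$ be a nonempty set that omits exactly $s$ vertices. Then, for every vertex $x$,*
$$\mathbb E_x(1+\lambda)^{-\tau_W}\ge e^{-\Lambda_bs},\qquad\Lambda_b:=\kappa(b\lambda)^{1/3}+c_0\lambda^{5/12},$$
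*where $c_0$ is an absolute constant.*

*Proof.* Let $u(v)=\mathbb E_v(1+\lambda)^{-\tau_W}\in(0,1]$. Conditioning on the first step gives
$$\sum_{w\sim v}\big(u(w)-u(v)\big)=\lambda d_vu(v)\qquad(v\notin W). \tag{3}$$
We sort the values and sum over cuts, a standard device (see, e.g., [9]). Label the vertices outside $W$ by $1,\dots,s$ so that $u_1\le\dots\le u_s$, and put $u_{s+1}=1$. Let $e_i$ be the number of links leaving $\{1,\dots,i\}$. Then $e_0=0$, and $e_i\ge1$ for $1\le i\le s$. Summing (3) over $\{1,\dots,i\}$ gives
$$I_i:=\lambda\sum_{j\le i}d_ju_j\ge e_i(u_{i+1}-u_i). \tag{4}$$
With $g_i=\ln(u_{i+1}/u_i)$, we must show that $\sum_{i=1}^sg_i\le\Lambda_bs$.

(a) *Cuts with sizes in a given range.* Let $a>0$, and let $S\subseteq\{1,\dots,s\}$ satisfy $0<K\le e_i\le K'$ for all $i\in S$. For $i\in S$, let $i^-$ be its predecessor in $S\cup\{0\}$, and put $m_i=i-i^-$. Thus $\sum_{i\in S}m_i\le s$. We claim that
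$$\sum_{i\in S}g_i\le\sum_{i\in S}\left[a+\omega\Big(\frac{b\lambda m_i^2}{aK}\Big)+\frac{\lambda K'}{2aK}\right]. \tag{5}$$

Put $Y_i=I_i/(aKu_i)$, $Y_i'=I_i/(aKu_{i+1})$, and $Y_0'=0$. Then $g_i=\ln(Y_i/Y_i')$, and (4) gives $1/Y_i'-1/Y_i\le a$ for $i\in S$. Since $\Phi'(y)\ge y^{-1}-y^{-2}$,
$$g_i\le a+\Phi(Y_i)-\Phi(Y_i').$$

Consider the block $\{i^-+1,\dots,i\}$. Its internal links contribute at most $bm_i^2$ to its degree sum. Each link leaving it is counted in $e_{i^-}$ or in $e_i$. As the $u_j$ are nondecreasing,
$$Y_i\le Y'_{i^-}+\frac{\lambda(bm_i^2+2K')}{aK}.$$
By Lemma 1 and $\Phi'\le\frac14$, the term $g_i$ is at most the bracket in (5) plus $\Phi(Y'_{i^-})-\Phi(Y'_i)$. These differences telescope to a nonpositive number, which proves (5).

(b) *Small cuts.* Put $H=\lambda^{-1/4}$. Apply (5) to $S=\{i\ge1:e_i\le H\}$ with $K=1$, $K'=H$, and $a=\kappa(b\lambda)^{1/3}$. For this $a$,
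$$\omega(b\lambda m^2/a)\le\min\{am,\ \lambda m^2/(4a)\}.$$
Use the first bound when $m_i\ge H$ and the second when $m_i<H$. In both cases, the bracket in (5) is at most $m_i(a+a/H+\lambda H/a)$. These cuts therefore contribute at most $\big(\kappa(b\lambda)^{1/3}+O(\lambda^{5/12})\big)s$.

(c) *Large cuts.* For each $K\in\{H,2H,4H,\dots\}$, apply (5) to $S=\{i:K<e_i\le2K\}$ with $K'=2K$ and $a=(\lambda/K)^{1/3}+\lambda^{1/2}$. Since $\kappa<1$, the bracket is at most $2\lambda^{1/2}+2m_i(\lambda/K)^{1/3}$. These sets $S$ are disjoint, so together they contribute at most
$$2\lambda^{1/2}s+2s\sum_{j\ge0}\Big(\frac{\lambda}{2^jH}\Big)^{1/3}=O(\lambda^{5/12}s).$$
Adding (b) and (c) completes the proof. $\square$

Without a leader, two agents need a common source of influence. We therefore pass from one target set to many individual targets.

Let $\varpi(v)=d_v/\sum_wd_w$ and $p_t(v,w)=[P^t]_{vw}/\varpi(w)$. If $G$ has $n$ vertices, let $1=\sigma_1>\sigma_2\ge\dots\ge\sigma_n\ge-1$ be the eigenvalues of $P$. Let $\varphi_i$ be corresponding eigenvectors, orthonormal in $L^2(\varpi)$, with $\varphi_1=\mathbf 1$. We use the standard facts
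$$p_t(v,w)=\sum_i\sigma_i^t\varphi_i(v)\varphi_i(w),\qquad\sum_{i\ge2}\frac{\varphi_i(v)^2}{1-\sigma_i}=\mathbb E_\varpi\tau_v\le n^3, \tag{6}$$
which also hold for bipartite graphs [13, Chapters 2, 3, and 6].

**Lemma 3.** *Let $G$ have $n$ vertices, and let $b$ and $\lambda$ be as in Lemma 2. For every vertex $x$ and every integer $0\le s<n$, at least $s+1$ vertices $v$ satisfy*
$$\mathbb E_x(1+\lambda)^{-\tau_v}\ge\frac{e^{-\Lambda_bs}}{1+\lambda n^3}.$$

*Proof.* Put $z=1/(1+\lambda)$ and $F(x,v)=(1-z)\sum_{t\ge0}z^tp_t(x,v)$. The strong Markov property and (6) give
$$F(x,v)=\mathbb E_x[z^{\tau_v}]\,F(v,v),\qquad F(v,v)=\sum_i\frac{\lambda\,\varphi_i(v)^2}{\lambda+1-\sigma_i}\le1+\lambda n^3.$$

Let $W$ be any set of $n-s$ vertices, and let $u$ be as in Lemma 2. The vector $\psi=(I-zP)u/(1-z)$ is nonnegative and vanishes outside $W$. It also satisfies $\sum_v\varpi(v)\psi(v)=\sum_v\varpi(v)u(v)\le1$. Consequently,
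$$e^{-\Lambda_bs}\le u(x)=\sum_{v\in W}F(x,v)\varpi(v)\psi(v)\le\max_{v\in W}F(x,v).$$
So every set of $n-s$ vertices contains a vertex with the required property. $\square$

## 4. Convergence Rate

Two walks may reach their common target at different times, and waiting costs a factor of two per period in (1). The next two lemmas remove this time difference at a cost polynomial in $N$.

**Lemma 4.** *Let $G$ be connected, let $2\le k\le n^3$, and fix an agent $v$. Let $\nu$ and $\nu'$ be convex combinations of rows $[P^t]_v$ with $t\ge k$. Suppose that all times occurring in $\nu$ and $\nu'$ have the same parity, or that every agent has a self-loop. Then the overlap of $\nu$ and $\nu'$ is at least $1/(8N^6)$.*

*Proof.* Let $j=\lfloor k/2\rfloor$. By (6), for every $w$,
$$p_{2j}(w,w)\le p_{2j}(w,w)+p_{2j+1}(w,w)=2+\sum_{i\ge2}\sigma_i^{2j}(1-\sigma_i^2)\frac{\varphi_i(w)^2}{1-\sigma_i}\le2+\frac{n^3}{j+1}\le4N^3 .$$
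The Cauchy–Schwarz inequality extends this bound to all entries of $p_{2j}$, and averaging extends it to all later times. Thus the densities $\nu/\varpi$ and $\nu'/\varpi$ are at most $4N^3$.

For even $t$, (6) gives $p_t(v,v)\ge1$. If all agents have self-loops, then $p_t(v,v)\ge1/(2N^3)$ for odd $t\ge k$ as well:

- If $k\le n^2$, then $p_t(v,v)\ge p_{t-1}(v,v)/n\ge1/n\ge N^{-3}$.
- If $k>n^2$, use $\sigma_i\ge-1+2/n$ and $\sum_i\varphi_i(v)^2=1/\varpi(v)\le n^2$. They give $p_t(v,v)\ge1-n^2e^{-2n}\ge\frac12$.

Since $\sum_w\varpi(w)p_t(v,w)p_{t'}(v,w)=p_{t+t'}(v,v)$, the two densities have inner product at least $1/(2N^3)$ in $L^2(\varpi)$. Their pointwise minimum is at least their product divided by $4N^3$. $\square$

The following is a quantitative zero–two law. Its proof is the classical binomial argument (cf. Foguel [14]).

**Lemma 5.** *Let $D$ be stochastic, and suppose that $[D]_v$ and $[D^2]_v$ have overlap at least $\eta>0$ for every $v$. Then $\|D^{2j}(I-D)\|_\infty\le2/\sqrt{\eta j}$ for all $j\ge1$.*

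*Proof.* Choose $Q\ge0$ with row sums $\eta$ such that $Q\le D$ and $Q\le D^2$. Put $E=(I+D)/2$. Since also $QD\le D^2$, the matrix $Q'=D^2-QE$ is nonnegative, with row sums $1-\eta$.

We have $D^{2j}=QD^{2j-2}E+Q'D^{2j-2}$. By induction, $D^{2j}=\sum_{i=0}^jS_{j,i}E^i$, where $S_{j,i}\ge0$ has row sums $\binom ji\eta^i(1-\eta)^{j-i}$. Unimodality of the binomial coefficients gives
$$\|E^i(I-D)\|_\infty\le2^{1-i}\binom i{\lfloor i/2\rfloor}\le\frac2{\sqrt{i+1}}.$$
Finally, a binomial variable $X$ with parameters $j$ and $\eta$ satisfies $\mathbb E(X+1)^{-1/2}\le\big(\mathbb E(X+1)^{-1}\big)^{1/2}\le(\eta j)^{-1/2}$. $\square$

**Proposition 1.** *Under Assumption 1, for $2\le k\le n^3$,*
$$T_\varepsilon\le O(n^3N^{15})\exp\big(\beta\gamma N+O(k^{-1/12}N)\big).$$

*Proof.* Take $\lambda=2^{1/k}-1$, so that $\lambda\le1/k$ and $\lambda=(\ln2)/k+O(k^{-2})$. Let $\Gamma$ be $\Lambda_1n$, $\Lambda_{1/2}n$, or $\Lambda_1n/2$ in the cases (L), (Z), and (S), respectively. Then $\Gamma=\beta\gamma N+O(k^{-1/12}N)$. Put
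$$q=\frac{e^{-\Gamma}}{9N^3},\qquad L=\lceil\log_2(2/q)\rceil=O(N).$$
Every random time $\tau\ge0$ satisfies $\mathbb E2^{-\tau/k}\le\sum_{a=1}^L2^{1-a}\Pr(\tau\le ak)+2^{-L}$. Hence
$$\mathbb E2^{-\tau/k}\ge q\quad\Rightarrow\quad2^{-a}\Pr(\tau\le ak)\ge\frac q{4L}\ \text{ for some }1\le a\le L. \tag{7}$$

(a) *With a leader.* By Lemma 2, (7) applies to $\tau_r$ from every starting agent $x$. By (1), $[C^a]_{xr}\ge q/(4L)$ for some $a\le L$. Since $r$ is absorbing, the same bound holds for $[C^L]_{xr}$. Thus $\Delta(C^L)\le1-q/(4L)$, and (2) gives $T_\varepsilon=O(kL^2/q)$, which suffices.

(b) *A common target without a leader.* Fix agents $x$ and $y$. We find an agent $v$ and stopping times $\tau,\tau'$ at which the $P$-walks from $x$ and $y$ are at $v$, both satisfying the hypothesis of (7).

In case (S), apply Lemma 3 from $x$ and from $y$, with $b=1$ and $s=\lfloor n/2\rfloor$. Each resulting set has more than $n/2$ agents, so the two sets share an agent $v$.

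In case (Z), use the double cover of $G$. Its vertex set is $\mathcal V\times\{0,1\}$, and $(v,i)\sim(w,1-i)$ whenever $v\sim w$. It is bipartite, and it is connected because $G$ has an odd cycle. Apply Lemma 3 to it from $(x,0)$ and from $(y,0)$, with $b=\frac12$ and $s=n$, noting that $1+\lambda(2n)^3\le9N^3$. Two sets of at least $n+1$ of its $2n$ vertices share a vertex $(v,i)$. Let $\tau$ and $\tau'$ be the hitting times of this vertex. Both have parity $i$.

(c) *Overlap at different times.* Put $D=C^2$. Choose $a$ for $\tau$ by (7), and let $m\le L$ be the integer with $2m\in\{a+1,a+2\}$. By (1) and the strong Markov property,
$$[D^m]_x\ge2^{-a-2}\sum_{t\le ak}\Pr(\tau=t)\,[P^{2mk-t}]_v\ge\frac q{16L}\,\nu,$$
where $\nu$ is a convex combination of rows $[P^t]_v$ with $t\ge k$. In the same way, $[D^{m'}]_y\ge\frac q{16L}\nu'$ for some $m'\le L$. Lemma 4 applies to $\nu$ and $\nu'$. Hence there is a probability row vector $\chi$ with
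$$[D^m]_x\ge p\chi,\qquad[D^{m'}]_y\ge p\chi,\qquad p:=\frac q{128LN^6}.$$

(d) *Overlap at the same time.* By (1), $D\ge P^{2k}/4$ and $D^2\ge P^{4k}/16$. By Lemma 4, Lemma 5 applies with $\eta=1/(128N^6)$. Take $j=\lceil4L^2/\eta\rceil$ and $M=2j+L=O(N^8)$. Then $\|D^{2j}(I-D)\|_\infty\le1/L$, and so
$$\|\chi D^{M-m}-\chi D^{M-m'}\|_1\le1.$$
The rows $[D^M]_x$ and $[D^M]_y$ therefore have overlap at least $p/2$. Neither $M$ nor $p$ depends on $x$ and $y$, so $\Delta(D^M)\le1-p/2$. By (2),
$$T_\varepsilon=O(kM/p)=O(kN^{18}e^\Gamma)=O(n^3N^{15}e^\Gamma).\qquad\square$$

Taking $\mathcal A_2=\mathcal A_1$ and $k=n^3$ recovers the bound $O(n^3)$ for a single layer.

## 5. Extremal Multiplex Networks

Rows of $C^\ell$ are the laws at time $k\ell$ of the *multiplex walk* $(X_t)$. This walk uses $B$ at steps $1,k+1,2k+1,\dots$ and $\mathcal A_1$ at all other steps.

We want layer 2 to push this walk backwards along a long chain. A reciprocal link also offers a shortcut forwards. We therefore place the rear ends of the long links at a few hubs, where the walk is seldom found at an activation.

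### 5.1. The examples

Put $R=e^{2\theta}$. Let $b\in\{1,\frac12\}$, let $J\ge1$, and let $h$ be a large integer. We define a two-layer network called a *necklace*.

**Layer 1.** Take a path $v_0,\dots,v_{Jh}$, colored alternately with two colors, and call $r=v_{Jh}$ the *tip*. For $0\le j<J$, add $2h-1$ new agents. Together with $v_{jh}$, they form a *community* $Q_j$, colored so that it has $h$ agents of each color.

- If $b=\frac12$, link all pairs of opposite colors in $Q_j$.
- If $b=1$, link all pairs in $Q_j$, and give every agent of the necklace a self-loop.

*Cell* $j$ consists of $Q_j$ and the agents $v_i$ with $jh<i<(j+1)h$. The tip belongs to cell $J-1$. There are at most $3hJ$ agents.

**Layer 2.** In each $Q_j\setminus\{v_{jh}\}$, choose two *hubs*, one of each color. Put $m=\lceil\frac12\log_Rh\rceil$. Join every agent of cell $j$, by a reciprocal link, to the hub of the opposite color in cell $\max\{j-m,0\}$. This layer is connected, and every agent other than a hub has exactly one neighbor in it.

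**Lemma 6.** *Let $k\ge2$ and $N\ge1$, and put*
$$h_0=\Big(\frac{k\sinh^2\theta}{b\ln2}\Big)^{1/3},\qquad\zeta=k^{-1/6}+\frac1N.$$
*There is an integer $h$ with $h_0\le h\le h_0(1+O(\zeta))$ such that, for all $J,\ell\ge1$, the multiplex walk on the necklace, started at $v_0$ or $v_1$, visits the tip within $k\ell$ steps with probability $O(\ell NR^{-J})$.*

*Proof.* We construct a Lyapunov function. In (a) and (b), $h$ is any integer above a suitable absolute constant.

(a) *Layer 1.* Put $f_j=\cosh((2j+1)\theta)$. Then $f_{-1}=f_0$ and
$$f_{j+1}+f_{j-1}-2f_j=4f_j\sinh^2\theta.$$
Set $f(v_{jh})=f_j$ for $0\le j\le J$, and interpolate linearly along the path.

For $v\in Q_j$, let $H(v)$ be the mean hitting time of $v_{jh}$ for the walk on the subgraph $Q_j$. For $v\ne v_{jh}$, it equals $2h$, except that it equals $2h-1$ when $b=\frac12$ and $v\sim v_{jh}$. In both cases, the values of $H$ at the neighbors of $v_{jh}$ in $Q_j$ sum to $2bh(2h-1)$. Define
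$$f(v)=f_j\big(1-\phi H(v)\big)\quad(v\in Q_j),\qquad\phi=\frac{2\sinh^2\theta}{bh^2(2h-1)},\qquad\mu=\frac\phi{1-2h\phi}.$$

At $v=v_{jh}$ with $0\le j<J$,
$$\sum_{w\sim v}\big(f(w)-f(v)\big)=f_j\Big(\frac{4\sinh^2\theta}h-2bh(2h-1)\phi\Big)=0.$$
At the other agents of $Q_j$, we have $Pf=f+\phi f_j\le(1+\mu)f$. At the remaining agents of the path, $Pf\le f$. Hence
$$Pf\le(1+\mu)f. \tag{8}$$
Since $e^\theta>2$ and $2h\phi=O(h^{-2})$, we also have
$$R^j\le f\le R^{j+2}\ \text{ on cell }j,\qquad f(r)\ge R^J. \tag{9}$$

(b) *Layer 2.* Let $f_{\rm hub}$ equal $f$ at the hubs and zero elsewhere. The layer-2 neighbors of a hub in cell $j$ lie in cells of index at most $j+m$. By (9),
$$\mathcal A_2f\le R^{2-m}f+R^2\mathbf 1+R^{m+2}f_{\rm hub}.$$
An agent adjacent to a hub in layer 1 has degree at least $h$. It has at most two hub neighbors, and they lie in its own cell. Thus $Pf_{\rm hub}\le2R^2f/h$.

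Since $\sqrt h\le R^m\le R\sqrt h$, it follows that $P\mathcal A_2f\le c_1h^{-1/2}f+R^2\mathbf 1$ for an absolute constant $c_1$. Using (8) and $k\ge2$, we obtain
$$P^{k-1}Bf\le\tfrac12\exp\big(k\mu+c_1h^{-1/2}\big)f+R^2\mathbf 1. \tag{10}$$

(c) *Choice of $h$.* Let $h=\lceil h_0(1+c_2\zeta)\rceil$, where $c_2\ge1$ is a large absolute constant. Put $\zeta'=\min\{1,c_2\zeta\}\ge1/N$. As $h_0\ge k^{1/3}$, we have $h\ge\max\{c_2,k^{1/3}\}$, and hence $h^{-1/2}\le c_2^{-1/2}\zeta'$. Moreover,
$$k\mu=(h_0/h)^3\big(1+O(1/h)\big)\ln2\le\frac{\ln2}{1+\zeta'}+O(1/h)\le\ln2-\frac{\zeta'}3+O(1/h).$$
For sufficiently large $c_2$, this gives
$$k\mu+c_1h^{-1/2}\le\ln2-\frac1{4N}. \tag{11}$$

(d) *Reaching the tip.* The first step stays in cell 0, so $\mathbb Ef(X_1)\le R^2$. By (10) and (11),
$$\mathbb Ef(X_{(a+1)k+1})\le e^{-1/(4N)}\,\mathbb Ef(X_{ak+1})+R^2.$$
Hence $\mathbb Ef(X_{ak+1})=O(N)$ for all $a\ge0$.

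By (8), $(1+\mu)^{-i}f(X_{ak+1+i})$ is a nonnegative supermartingale for $0\le i<k$. By (11), $(1+\mu)^k\le2$. The maximal inequality bounds the probability of visiting $r$ at one of these $k$ times by $2\,\mathbb Ef(X_{ak+1})/f(r)=O(NR^{-J})$. Summing over $0\le a<\ell$ proves the lemma. $\square$

The necklace also shows that the leading constant of Lemma 2 is optimal for both values of $b$. Indeed, (8) and (9) give $\mathbb E_{v_0}(1+\mu)^{-\tau_r}\le R^{2-J}$ for the walk on layer 1. This layer has at most $3hJ$ vertices, and $2\theta/(3h)=\kappa(b\mu)^{1/3}(1+O(1/h))$.

### 5.2. Leaders, self-loops, and bidirectional interactions

**Proposition 2.** *Let $k\ge2$, and let $N$ exceed a suitable absolute constant. In each of the cases (L), (Z), and (S), there is a network with $n$ agents and a connected bidirectional layer 2 such that*
$$\ln\frac{T_\varepsilon}{n^3}=\Omega(N)\qquad\text{and}\qquad\ln\frac{T_\varepsilon}{n^3}\ge\beta\gamma N-O\big(k^{-1/6}N+\ln N\big).$$

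*Proof.* We use the following networks, with $h$ given by Lemma 6.

- **(L)** One necklace with $b=1$ and $J=\lfloor n/(3h)\rfloor$.
- **(Z)** One necklace with $b=\frac12$ and $J=\lfloor n/(3h)\rfloor$.
- **(S)** Two necklaces with $b=1$ and $J=\lfloor n/(6h)\rfloor$, with their tips identified.

Link any remaining agents to the tip in both layers, and give them self-loops in layer 1 if $b=1$. Give the tip a self-loop in each layer where it has none. In case (L), make the tip the leader. Assumption 1 then holds. None of these changes affects a walk before it reaches the tip.

By the definition of $h_0$, we have $2\theta n/(3h_0)=b^{1/3}\gamma N$. Also $h=O(k^{1/3})$, because $\zeta\le2$. Therefore, in all three cases,
$$J=\Omega(N),\qquad\ln R^J\ge\beta\gamma N-O(k^{-1/6}N+1). \tag{12}$$
Let $\ell=\lfloor c_3R^J/N\rfloor$, with a small absolute constant $c_3>0$. For large $N$, we have $\ell\ge1$. By Lemma 6, a walk from $v_0$ or $v_1$ avoids the tip for $k\ell$ steps with probability at least $\frac34$.

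In each case, two rows of $C^\ell$ differ by at least $\frac12$ on some set of agents.

- In case (L), row $r$ gives the leader mass one, whereas row $v_0$ gives it mass at most $\frac14$.
- In case (Z), every step before the tip is reached changes the color, in either layer. So rows $v_0$ and $v_1$ give mass at least $\frac34$ to opposite color classes.
- In case (S), the rows of the two copies of $v_0$ each give mass at least $\frac34$ to their own necklace without the tip.

Thus $\Delta(C^\ell)\ge\frac12$. By (2), $T_\varepsilon>k\ell=\Omega(n^3N^{-4}R^J)$, and (12) completes the proof. $\square$

Propositions 1 and 2 prove Theorem 1. In these examples, each layer taken alone satisfies Assumption 1 and reaches consensus in $O(n^3)$ steps. The delay comes from combining the two layers.

## 6. Conclusions

Under Assumption 1, Theorem 1 has three consequences.

First, for periods $2\le k\le n^3$, the worst-case consensus time is polynomial in $n$ if and only if $k=\Omega((n/\ln n)^3)$. For the period $k=2$ of [1], it is $e^{\Theta(n)}$, even when both layers are connected and bidirectional.

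Second, leaders and zero diagonal entries each have an exact asymptotic cost. Let $\mathcal D=T^*(n,k)/n^3$ be the delay factor, with a subscript indicating the case. For $1\ll k\ll n^3$,
$$\mathcal D_{\rm L}=\mathcal D_{\rm S}^{\,2+o(1)},\qquad\mathcal D_{\rm Z}=\mathcal D_{\rm S}^{\,2^{2/3}+o(1)}.$$
A leader's opinion must cross the whole network, whereas two agents in a leaderless network with self-loops only need a common source halfway. Without self-loops, an oscillation between two color classes can persist until influence reaches a distant odd cycle. Bipartite communities have only half the degree sum of cliques, which produces the factor $2^{-1/3}$.

Third, in the same range, one-way links and arbitrary weights in layer 2 do not increase the leading exponent beyond what reciprocal links with equal weights achieve.

For a fixed period, including $k=2$, we have determined the order of $\ln T^*(n,k)$ but not its leading constant. Finding that constant, and treating a decomposable layer 1, are natural next steps.
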